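\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\Eq}{\mathrm{Eq}}
\newcommand{\Fs}{\mathsf{s}}
\newcommand{\Fz}{\mathsf{0}}
\newcommand{\Fc}{\mathsf{c}}
\newcommand{\Fup}{\mathsf{up}}
\newcommand{\Fdown}{\mathsf{down}}

\title{Beyond Loops under Strategies:\\
A Decidable First-Order Theory of Iterated Substitutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

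\begin{document}
\maketitle

\begin{abstract}
Disproving termination of a term rewrite system under an evaluation strategy requires reasoning about infinite families of terms such as $t\mu^n$. The decision procedures for loops under strategies answer particular questions about these families, for instance whether some member is a redex. Non-looping derivations and loops with unknown inputs lead to harder questions, in which quantifiers over terms and over exponents alternate.

We prove that the whole first-order theory is decidable. Its formulas quantify over natural numbers and over the finite ground terms of a finite signature. They combine equations between terms with iterated substitutions, Presburger arithmetic on the exponents, regular constraints, and reducibility with respect to finite rewrite systems that need not be left-linear. Iterations may be composed, but each one iterates a fixed substitution or context-substitution; nested iteration makes the theory undecidable. For leftmost and forbidden-pattern strategies, which include innermost, outermost, and context-sensitive rewriting, two questions thereby become decidable: whether a given loop respects the strategy on some input from a definable set, and whether a definable set of terms is recurrent under given families of steps. The latter yields proofs of non-termination that need no loop.
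\end{abstract}

\section{Introduction}

A proof that a term rewrite system (TRS) does not terminate must describe an infinite derivation by finite means. If the TRS is evaluated under a strategy, then one also has to show that each of the infinitely many steps is allowed. This is a statement about redexes in an infinite family of terms, and one would like to check it automatically.

The simplest finite description is a \emph{loop} $t\to^+ C[t\mu]$. Whether a loop respects the strategy was shown to be decidable for innermost rewriting in \cite{RTA08}, and for outermost and context-sensitive rewriting in \cite{RTA09}. Thiemann, Sternagel, Giesl, and Schneider-Kamp \cite{TSGS} added leftmost and parallel strategies and forbidden patterns. These procedures rest on two existential questions: whether $u\mu^n=\ell\sigma$ has a solution $n,\sigma$, and whether an extended equation with two exponents has one.

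Iterated substitutions are also used for derivations that do not loop. Emmes, Enger, and Giesl \cite{EEG} describe them by \emph{pattern terms} $t\sigma^n\mu$. Payet \cite{Payet} transferred this approach to logic programs, with a unification algorithm for a subclass of pattern terms. Endrullis and Zantema \cite{EZ} use regular sets of terms instead. The following example shows what happens when such descriptions meet a strategy.

\begin{example}\label{ex:intro}
Consider the following TRS under the innermost strategy.
\begin{align*}
\Fup(\Fs(k),m,x,y)&\to\Fup(k,\Fs(m),\Fc(x,y),x)&
\Fup(\Fz,m,x,y)&\to\Fdown(\Fz,m,x,y)\\
\Fdown(k,\Fs(m),\Fc(x,y),x)&\to\Fdown(\Fs(k),m,x,y)&
\Fdown(k,\Fz,x,y)&\to\Fup(\Fs(k),\Fz,x,y)\\
\Fc(x,x)&\to x
\end{align*}
Let $\mu=\{x/\Fc(x,y),\,y/x\}$. Starting from $\Fup(\Fz,\Fz,x,y)$, the first four rules build the Fibonacci tree $x\mu^n$, take it apart, and start again with $n+1$. The sequence of applied rules is not periodic, so no loop generates this derivation. Its terms have the form
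\[
f(\Fs^i(\Fz),\Fs^j(\Fz),x\mu^j,y\mu^j)\qquad\text{with } f\in\{\Fup,\Fdown\}.
\]
It has an innermost ground instance iff \emph{there are} terms $x,y$ such that \emph{for all} $j$, the terms $x\mu^j$ and $y\mu^j$ are normal forms. Since the TRS is not left-linear, the last condition is not a regular constraint.
\end{example}

Rather than treating such questions one at a time, we show that their entire first-order theory is decidable (Theorem~\ref{thm:main}). Formulas may quantify over ground terms and exponents in any order. They may use equations between terms with iterated substitutions, Presburger arithmetic, regular tree languages, and the predicates ``some subterm is an instance of $\ell$'' for arbitrary terms $\ell$. Iterations may be composed, as in $t\sigma^n\mu^m$, but not nested, as in $t(\sigma^m)^n$.

Several parts of this theory are classical. Decidability is known for equations between terms \cite{Malcev,Maher,CL}, for equations with regular constraints \cite{CD}, and for reducibility predicates without equations \cite{Plaisted,DCC}. Iteration has been studied under the name of \emph{term schematizations}. Unification is decidable for terms with integer exponents \cite{Comon} and for the more general primal grammars \cite{HG}. The result closest to ours is Peltier's theorem that the first-order theory of primal grammars is decidable \cite{Peltier}. We go beyond it in the two respects that Example~\ref{ex:intro} requires. First, primal grammars have no mutual recursion, which is how $x\mu^n$ is defined for a general $\mu$. Second, strategies call for reducibility predicates in addition to equations.

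After the preliminaries in Section~\ref{s:prelim}, we introduce term schemes and their logic in Section~\ref{s:schemes}. The proof then has two main parts. Section~\ref{s:env} shows that boundedly many numbers describe how an arbitrary term interacts with an infinite family of patterns. Section~\ref{s:test} shows that it suffices to search a numerically parameterized set for a term that avoids such patterns. Section~\ref{s:decide} combines both into the decision procedure. Section~\ref{s:strat} applies it to strategies, and Section~\ref{s:concl} concludes.

\section{Preliminaries}\label{s:prelim}

Our notation for rewriting follows \cite{BN}. The signature $\Sigma$ is finite and contains a constant, $\TT$ is its set of ground terms, and TRSs are finite. We write $|t|$ for the size of $t$ and $\VV(t)$ for its variables. The height of a term is the maximal length of its positions. A tuple $\langle t_1,\dots,t_k\rangle$ is regarded as a term with an extra root symbol. We say that $u$ \emph{matches} $t$ if $t=u\theta$ for some $\theta$. A term $t$ \emph{encompasses} $\ell$ if $\ell$ matches some $t|_p$; then $p$ is a \emph{witness} for $\ell$.

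A \emph{letter} is a ground context $f(t_1,\dots,\Box,\dots,t_k)$, and the $t_i$ are its \emph{sides}. Every ground context is uniquely a word of letters, so we can use products and powers of contexts. Recall that two non-empty words commute iff they have the same primitive root. For a \emph{context-substitution} $(C,\mu)$ one defines $t(C,\mu)^0=t$ and $t(C,\mu)^{n+1}=C[t(C,\mu)^n\mu]$, cf.\ \cite{RTA09}.

A step at position $p$ of $t$ is \emph{leftmost} if $t$ has no redex at a position that is parallel to $p$ and to its left. It violates the \emph{forbidden pattern} $(\ell,o,\lambda)$, where $o$ is a position of $\ell$, if $\ell$ matches some $t|_{o'}$ and $p=o'o$, $p<o'o$, or $p>o'o$, according to whether $\lambda$ is $\mathsf h$, $\mathsf a$, or $\mathsf b$. Finite sets of forbidden patterns express innermost, outermost, and context-sensitive rewriting \cite{GS}.

Relations and functions on $\NN$ are \emph{semilinear} if they are definable in Presburger arithmetic. We use quantifier elimination for this logic, and Parikh's theorem \cite{Parikh}: if the transitions of a finite automaton are labeled by vectors of natural numbers, then the sums along its accepting runs form an effectively semilinear set. Apart from Ramsey's theorem, we need two more results. The first comes from the Boolean closure and the emptiness test for deterministic complete reduction automata.

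\begin{theorem}[Emptiness under encompassment constraints \cite{DCC,TATA}]\label{thm:dcc}
Emptiness is decidable for Boolean combinations of regular tree languages and of sets $\{t\in\TT\mid t\text{ encompasses }\ell\}$.
\end{theorem}

The second is due to Marx. It is proved for sets of arcs in \cite[Lemma~4.3]{PW}. The version for vertices follows by splitting each vertex into an arc.

\begin{lemma}[Anti-isolation]\label{lem:anti}
Let $Z_1,\dots,Z_n$ be sets of at most $v$ vertices of a finite directed graph with a source. Let $S_i$ be the set of vertices reachable from the source by paths that avoid $Z_i$. If each $S_i$ has a vertex that lies in no other $S_j$, then $n\le(v+1)4^{v+1}$.
\end{lemma}

\section{Term Schemes}\label{s:schemes}

We need a class of families of terms that contains $t(C,\mu)^n$ and is closed under the operations of the decision procedure. We obtain it by mutual recursion on one counter at a time.

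\begin{definition}[Schemes]\label{def:scheme}
A \emph{system} has finitely many symbols $F$, each with a level in $\NN$, and finitely many equations
\[
F(i,\bar n)=r\qquad\text{if }(i,\bar n)\in P.
\]
The guards $P$ are semilinear, and those of one symbol partition its set of arguments. The right-hand side $r$ is built from function symbols, variables, and calls of two kinds:
\begin{itemize}
\item $G(i-1,\bar n)$, where $G$ has the level of $F$ and $P$ implies $i>0$;
\item $G(g(i,\bar n))$, where $G$ has a lower level and $g$ is a semilinear function.
\end{itemize}
Every call evaluates to a term. A \emph{scheme} is a function $\bar n\mapsto F(g(\bar n))$ with semilinear $g$. A set of terms is \emph{schematic} if it is empty or the set of values of a scheme.
\end{definition}

The values of a scheme contain only finitely many variables altogether. Schemes are closed under function symbols, semilinear changes of parameters, and semilinear case distinctions, since one can add a symbol on a new top level. They are also closed under substituting schemes for variables: hand the parameters down unchanged as extra arguments, put the substituted schemes on lower levels, and replace the variables by calls.

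\begin{example}
For $x\mu^n$ take one symbol per relevant variable, with $F_x(0)=x$ and
$F_x(i)=x\mu\,\{y/F_y(i-1)\mid y\in\VV(x\mu)\}$ for $i>0$. On the next level, let $G(0,n)=t\mu^n$ and $G(i,n)=C\mu^{\max(n-i,0)}[G(i-1,n)]$ for $i>0$. Then $G(i,n)=t(C,\mu)^i\mu^{n-i}$ for $i\le n$, so $t(C,\mu)^n=G(n,n)$ is a scheme. By substitution, so are pattern terms and products $t\sigma_1^{n_1}\cdots\sigma_k^{n_k}$.

Primal grammars without marked variables are covered as well. There, $\hat f(i+1,\bar c)$ calls $\hat f(i,\bar c+\bar\delta)$ for a fixed $\bar\delta$, and otherwise only smaller symbols. One uses $F(i,n,\bar c)=\hat f(i,\bar c+(n-i)\bar\delta)$ for $i\le n$.
\end{example}

\begin{definition}[Iteration logic]\label{def:logic}
\emph{Iteration logic} is the first-order logic with number variables ranging over $\NN$ and term variables ranging over $\TT$ whose atoms are those of Presburger arithmetic and
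\[
s(\bar n)=u(\bar n),\qquad s(\bar n)\in L,\qquad s(\bar n)\text{ encompasses }\ell.
\]
Here $s,u$ are schemes whose variables are term variables of the logic, $L$ is a regular tree language, and $\ell$ is any term. The variables of $\ell$ are local to the atom.
\end{definition}

The (extended) matching problems of \cite{RTA08,RTA09,TSGS} are existential sentences of this logic, once the variables of the loop are instantiated by fresh constants.

We first deal with questions that involve numbers only. A \emph{configuration} of a system is a triple $(r,i,\bar n)$, where $r$ is a symbol $F$ or an occurrence of a subterm in the right-hand side of an equation whose guard contains $(i,\bar n)$. We encode configurations by vectors. The map from a configuration to its value is then a scheme. A symbol moves silently to the applicable right-hand side, and a call moves silently to the called symbol with its new arguments. The other configurations are \emph{visible}: they show a variable or a function symbol and can move to its arguments. Thus, each position $p$ of the value of $c$ leads to a unique visible configuration $c\cdot p$, whose value is the subterm at $p$. We follow two such paths at once by means of Parikh's theorem, an idea familiar from equivalence tests for transducers \cite{EM}.

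\begin{lemma}[Common paths]\label{lem:paths}
The set of all $(c_1,c_2,c_1\cdot p,c_2\cdot p,|p|)$, where $p$ is a position of the values of both $c_1$ and $c_2$, is effectively semilinear.
\end{lemma}

\begin{proof}
The guards are Boolean combinations of linear inequalities and of congruences modulo a common number $\pi$. Call an interval \emph{uniform} for $\bar n$ if on this interval the truth values of the guards at $(i,\bar n)$ depend only on $i\bmod\pi$, and call this dependence its \emph{table}. For fixed $\bar n$, each inequality changes its truth value at most once as $i$ grows. So $\NN$ is a union of uniform intervals whose number is bounded independently of $\bar n$.

Follow $p$ from $c_1$ and $c_2$ simultaneously, making silent moves separately. In either component the level never increases. While it is constant, $\bar n$ is constant and $i$ does not increase. Hence the run splits into boundedly many single moves and \emph{phases}, where in a phase each component stays on one level and in one uniform interval.

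Given the two tables, a phase is a run of a finite automaton with states $(r_1,i_1\bmod\pi,r_2,i_2\bmod\pi)$. Label its transitions by the decrements of $i_1,i_2$ and the increment of $|p|$. By Parikh's theorem, the total changes between two given states form a semilinear set. Conversely, a run of this automaton is a real phase whenever the traversed intervals are uniform with these tables, which is a Presburger condition. It remains to quantify over the end points of the phases.
\end{proof}

\begin{lemma}[Properties of schemes]\label{lem:ops}
For schemes $s,u$, the following holds effectively.
\begin{enumerate}
\item These conditions are semilinear: $s(\bar n)=u(\bar n)$; a given variable occurs in $s(\bar n)$; $s(\bar n)$ has height at most $m$; $s(\bar n)$ has a given value in a finite algebra under a given assignment.
\item There is a scheme $s'(\bar n,\bar m)$ whose values for fixed $\bar n$ are the subterms of $s(\bar n)$.
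\item Replacing all occurrences of $u(\bar n)$ in $s(\bar n)$ by $\Box$ yields a scheme.
\item Unifiability of $s(\bar n)$ and $u(\bar n)$ is semilinear, and a most general unifier is given by schemes. The same holds for matching.
\item The number of values of $s$ of height at most $m$ is bounded by a polynomial in $m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Two terms differ iff they show different symbols at a common position. So Lemma~\ref{lem:paths} gives (ii) and the first three parts of (i). For finite algebras we use induction on the level. The vector of values of the symbols of one level at $i$ is determined by the vector at $i-1$ and by finitely many semilinear conditions, namely the guards and the values of lower calls. Divide $\NN$ into boundedly many intervals that are uniform for these conditions. On each of them, a periodic sequence of maps on a finite set is composed. Given the table and the initial residue, the result is ultimately periodic in the length of the interval. This proves (i).

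For (iii), hand down $\bar n$ as extra arguments. Split each equation according to which subterms of its right-hand side have the value $u(\bar n)$, and replace these by $\Box$.

For (iv), we run the usual unification algorithm. If the terms differ, choose the lexicographically least pair of visible configurations that are reached at a common position and show different symbols. This is a semilinear function of $\bar n$. Fail if both show function symbols. Otherwise their values are a variable $x$ and a term $w\ne x$. Fail if $x\in\VV(w)$, and otherwise apply $\{x/w\}$. Each round produces schemes and eliminates a variable, so the number of rounds is bounded independently of $\bar n$. Matching is unification with the variables of one side treated as new constants.

For (v), consider the pairs $(\bar n,m)$ such that $s(\bar n)$ has height at most $m$ and $\bar n$ is the lexicographically least vector with this value. This set is semilinear and contains finitely many $\bar n$ for each $m$. Their largest entry is a semilinear function of $m$, and hence it is $O(m)$.
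\end{proof}

In particular, membership in a schematic set is decidable. We call a formula $\exists\bar z.\ s(\bar n)=u(\bar n)$ \emph{primitive}; by using tuples, this covers conjunctions of equations. Let $\bar x$ be its free term variables and $\rho(\bar n)$ the unifier from (iv). Then it holds for a ground tuple $\bar t$ iff
\begin{equation}\label{eq:prim}
s(\bar n)\text{ and }u(\bar n)\text{ are unifiable and }\langle\bar x\rangle\rho(\bar n)\text{ matches }\bar t.
\end{equation}

For Sections~\ref{s:env}--\ref{s:decide} we fix a formula that is to be decided. Let $\LL$ be the set of terms $\ell$ in its encompassment atoms; we may assume that they are not variables. Let $d\ge1$ bound their heights. Positions of length at most $d$, and the subterms at these positions, are called \emph{near}. Let $\nu$ bound the number of near positions of a term. Choose a homomorphism $h$ from $\TT$ to a finite algebra such that $h(t)$ determines the symbols at the near positions of $t$ and membership in all regular languages of the formula. Let $\Enc(t)$ be the set of those $\ell\in\LL$ that $t$ encompasses. The \emph{color} of a ground term is $\col(t)=(h(t),\Enc(t))$.

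\section{Envelopes}\label{s:env}

By quantifying over exponents, a formula can compare a term $t$ with infinitely many patterns. We want to replace $t$ by one pattern that gives the same answers and is described by boundedly many numbers. The difficulty is that a common instance of many patterns might need many variables. Lemma~\ref{lem:anti} shows that boundedly many of the patterns already explore every subterm that any of them explores.

\begin{theorem}[Existence of envelopes]\label{thm:env}
For every schematic set $U$ of $k$-tuples one can compute a schematic set $W$ of $k$-tuples such that every ground $k$-tuple $t$ has an \emph{envelope} $w\in W$. This means that $t=w\theta$ for some $\theta$ and
\begin{enumerate}
\item every $u\in U$ that matches $t$ also matches $w$;
\item $\Enc(w'\theta)=\Enc(w')\cup\bigcup_{z\in\VV(w')}\Enc(z\theta)$ for every subterm $w'$ of a component of $w$.
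\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $U$ contains a tuple of distinct variables. Let $v$ be the number of variables used in $U$. If $t=u\theta$, put
\[
S(u)=\{u'\theta\mid u'\text{ is a non-variable subterm of }u\}.
\]
This set can only grow when $u$ is replaced by an instance that still matches $t$. We construct $w$ in three steps.

First, consider the graph whose vertices are the distinct subterms of $t$, with arcs from a term to its arguments and with source $t$. Then $S(u)$ is the set of vertices that are reachable while avoiding $\{x\theta\mid x\in\VV(u)\}\setminus S(u)$, a set of at most $v$ vertices. Among the members of $U$ that match $t$, choose a minimal family $u_1,\dots,u_n$ whose sets $S(u_i)$ cover the sets $S(u)$ of all these members. Lemma~\ref{lem:anti} gives $n\le(v+1)4^{v+1}$. Let $w$ be the most general common instance of $u_1,\dots,u_n$. Then $t=w\theta$ for some $\theta$, and $S(u)\subseteq S(w)$ for every $u\in U$ that matches $t$.

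Second, perform rounds $j=|\LL|,\dots,1$. In round $j$, replace each variable $z$ of $w$ with $|\Enc(z\theta)|<j$ by the linear term that has the symbols of $z\theta$ at all near positions and fresh variables below them. Extend $\theta$ accordingly. Call $s$ a \emph{minimal instance} of $\ell\in\LL$ if $\ell$ matches $s$ but no proper subterm of $s$. After the last round,
\begin{equation}\label{eq:sat}
\text{if $s\in S(w)$ is a minimal instance of some $\ell\in\LL$, then its near subterms lie in $S(w)$.}
\end{equation}
Indeed, let $j=|\Enc(s)|$. Round $j$ and the later rounds only add terms that encompass fewer than $j$ members of $\LL$. So before round $j$ we had $s=w'\theta$ for a non-variable subterm $w'$. The values of the variables of $w'$ are proper subterms of $s$ and do not encompass $\ell$. Hence all these variables were expanded in round $j$.

Third, suppose that $\theta$ identifies two distinct subterms of $w$. At a topmost position where they disagree, we find a variable $z$ and a subterm $w'\ne z$ with $z\theta=w'\theta$. Then $z\notin\VV(w')$. Applying $\{z/w'\}$ eliminates a variable and changes neither $w\theta$ nor $S(w)$. Repeat this until $\theta$ is injective on the subterms of $w$.

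Now let $w'$ be a subterm of $w$ with $w'\theta=u\eta$, and suppose that $u'\eta\in S(w)$ for all non-variable subterms $u'$ of $u$. We claim that $u$ matches $w'$. By injectivity, no variable of $w$ has its value in $S(w)$. So, from the root downwards, every non-variable position of $u$ is a non-variable position of $w'$. Again by injectivity, positions that carry the same variable in $u$ carry the same subterm in $w'$. This proves the claim.

Taking $w'=w$ gives (i). In (ii) the inclusion $\supseteq$ is clear. If $\ell\in\Enc(w'\theta)$, choose a minimal instance of $\ell$ in $w'\theta$. It either lies in the value of a variable, or it is $w''\theta$ for a non-variable subterm $w''$ of $w'$. In the latter case $\ell$ matches $w''$ by \eqref{eq:sat} and the claim.

Finally, the construction uses boundedly many unifications, substitutions by terms from a finite set, and substitutions of subterms for variables. By Lemma~\ref{lem:ops}, the results of all possible such choices form a computable schematic set $W$.
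\end{proof}

\section{Test Sets}\label{s:test}

To say that $w$ is an envelope of $w\theta$ is to say that certain patterns do \emph{not} match. So we will have to decide whether some term of a given color avoids infinitely many patterns. Our aim is to restrict this search to a schematic set (Theorem~\ref{thm:test}). We keep the simple upper part of a given term and replace its complicated subterms by terms through which no pattern can pass. Subsections~\ref{ss:pump} and~\ref{ss:thin} provide the pumping that this requires, in the tradition of Plaisted's argument for ground reducibility \cite{Plaisted}. Subsection~\ref{ss:fill} builds the replacements, and Subsection~\ref{ss:cut} determines where to put them.

\subsection{Pumping without New Redexes}\label{ss:pump}

For ground terms, write $t'\preceq t$ if $h(t')=h(t)$ and $t'|_q=t'|_{q'}$ implies $t|_q=t|_{q'}$ for all near $q,q'$. By the choice of $d$ and $h$,
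\begin{equation}\label{eq:mono}
\text{if $t'\preceq t$ and $\ell\in\LL$ matches $t'$, then $\ell$ matches $t$.}
\end{equation}

\begin{definition}[Inflations]
For $H\in\NN$, a term $t'$ is an \emph{$H$-inflation} of $t$ if $t'\preceq t$, $\Enc(t')=\Enc(t)$, and for every near position $q$ either $t'|_q=t|_q$ or $t'|_q$ has size greater than $H$.
\end{definition}

This relation is transitive, and it remains true if $H$ is decreased.

\begin{lemma}[Replacement]\label{lem:repl}
Let $H\ge|t|$, and let $t'$ result from $t$ by replacing some occurrences of a subterm $s$ by an $H$-inflation $s'$ of $s$. Then $\Enc(t')\subseteq\Enc(t)$. If equality holds, then $t'$ is an $H$-inflation of $t$.
\end{lemma}

\begin{proof}
We may assume $s'\ne s$, so that $|s'|>H$. Let $o$ be a position that is not strictly inside a replaced occurrence, and let $a,b$ be positions at distance at most $d$ below $o$. Each of $t'|_a,t'|_b$ is either unchanged or larger than $H$. Suppose that $t'|_a=t'|_b$. We show $t|_a=t|_b$.

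If one of the two terms is unchanged, then so is the other. Otherwise, comparing their size with $|s'|$ shows that either both positions are strictly inside replaced occurrences, or both are at or above such occurrences. In the first case we use $s'\preceq s$. For the second case, note that $s'$ occurs in $t'$ only at the replaced positions, because of its size. So replacing every $s'$ by $s$ turns $t'|_a=t'|_b$ into $t|_a=t|_b$.

Hence $t'|_o\preceq t|_o$. Together with \eqref{eq:mono} and $\Enc(s')=\Enc(s)$, this gives the inclusion. The second assertion is the case $o=\varepsilon$.
\end{proof}

\begin{lemma}[Compatible cycles]\label{lem:cycles}
One can compute a number $M$ with the following property. Let $p_1<\dots<p_M$ be positions of $t\in\TT$ with $|p_1|\ge d$ and $|p_{i+1}|>|p_i|+d$. Then one can find three of them, $p<p'<p''$, such that for
\[
s=t|_p=C_1[t|_{p'}],\qquad t|_{p'}=C_2[t|_{p''}],
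\]
and every $C\in\{C_1,C_2\}^*$, the term $C_1C[s]$ is an $H$-inflation of $s$ for all $H<|C[s]|$.
\end{lemma}

\begin{proof}
Write $p_i=o_ir_i$ with $|r_i|=d$, and let $w_i=t|_{o_i}$. Let $\Eq(i,j)$ be the set of pairs $(a,b)$ of positions of length at most $2d$ with $w_i|_a=w_j|_b$. By the pigeonhole principle and Ramsey's theorem, for a computable $M$ there are three indices, which we rename to $1,2,3$, such that $r_i$, $h(t|_{p_i})$, and $\Eq(i,i)$ do not depend on $i$, and $\Eq(1,2)=\Eq(1,3)=\Eq(2,3)$. Then
\begin{equation}\label{eq:ramsey}
\Eq(i,j)\subseteq\Eq(k,k)\qquad\text{for all }i,j,k\in\{1,2,3\}.
\end{equation}
Indeed, $(a,b)\in\Eq(1,2)$ implies $w_2|_a=w_3|_b=w_1|_a=w_2|_b$, and the case $i>j$ is symmetric.

Let $C\in\{C_1,C_2\}^*$, and let $o$ be strictly above its hole. Then $o$ lies in a factor $C_k$ and corresponds to a position $\hat o$ of $t$ with $p_k\le\hat o<p_{k+1}$. We show $C[s]|_o\preceq t|_{\hat o}$. The values under $h$ agree, since $C_1$ and $C_2$ both preserve the value $h(s)$.

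Suppose that $C[s]$ has equal subterms at $oq$ and $oq'$, where $q,q'$ are parallel and near. Neither position is at or above the hole of $C$. Otherwise one subterm would contain $s$, whereas the other would lie in a side of $C$ and be a proper subterm of $s$. Let $C_j$ be the next factor, or let $j=1$ if there is none. Since the factors are longer than $d$, there are two possibilities for $q$, and likewise for $q'$:
\begin{itemize}
\item $oq$ lies in a side of our factor $C_k$, and the subterm there is $t|_{\hat oq}$;
\item $\hat oq=p_{k+1}q_0$ for some $q_0$, and the subterm at $oq$ is $t|_{p_jq_0}$.
\end{itemize}
If the first applies to both, we are done. Otherwise $\hat o\ge o_{k+1}$, so $\hat oq=o_{k+1}a$ and $\hat oq'=o_{k+1}b$ with $|a|,|b|\le2d$. As $r_j=r_{k+1}$, the assumed equality says $(a,b)\in\Eq(i,i')$ for some $i,i'\in\{j,k+1\}$. Now \eqref{eq:ramsey} gives $t|_{\hat oq}=t|_{\hat oq'}$.

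By \eqref{eq:mono}, we obtain $\Enc(C[s])=\Enc(s)$. Applied to the word $C_1C$, the argument also gives $C_1C[s]\preceq s$. Each near subterm of $C_1C[s]$ either lies in a side of $C_1$ and is unchanged, or contains $C[s]$.
\end{proof}

\subsection{Thin Terms}\label{ss:thin}

If $C_1$ and $C_2$ do not commute, then Lemma~\ref{lem:cycles} provides exponentially many ways to pump. We show that this can be arranged in all terms outside a schematic set.

Call a letter \emph{large} if it has a side of height at least $M(d+1)$, and \emph{small} otherwise. There are finitely many small letters. Put
\[
l=|\LL|+1,\qquad n_0=M(M^2+d+2),\qquad N=2l(l\nu+n_0).
\]

\begin{definition}[Thin terms]
A context is \emph{plain} if it is a single letter or a prefix of a power of a word of at most $M^2$ small letters. A ground term is \emph{thin} if the context above each of its positions is a product of at most $N$ plain contexts.
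\end{definition}

Factors of plain contexts are plain, so subterms of thin terms are thin.

\begin{lemma}[Properties of thin terms]\label{lem:thin}
The thin terms form an effectively regular language. They are contained in a computable schematic set $K_0\subseteq\TT$ that is closed under subterms.
\end{lemma}

\begin{proof}
If all large letters are identified, then the products of at most $N$ plain contexts form a regular language over a finite alphabet. A tree automaton can check that all paths belong to it.

For the second assertion we use induction on the maximal number $j\le N$ of large letters on a path. Descend from the root, always into an argument of maximal height. This writes a thin term as a product of at most $N$ plain contexts, applied to a constant. Powers of fixed words are schemes, so only the sides of large letters remain. Such a side either has height below $M(d+1)$, or the letter leading into that side is large as well. In the latter case the side is a thin term with at most $j-1$ large letters on each path. Finally, close the resulting set under subterms.
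\end{proof}

\begin{lemma}[Free pumping]\label{lem:free}
For every $g\in\TT$ that is not thin, one can compute a ground term $D$ with at least one hole, ground contexts $B_0\ne B_1$ of equal length and size, and a ground term $g_0$ larger than their sides, with the following property. For every $B\in\{B_0,B_1\}^*$, the term $g'=D[B[g_0]]$, with all holes filled alike, satisfies $\col(g')=\col(g)$ and $g'\preceq g$. Moreover, each near subterm $g'|_q$ equals $g|_q$ or contains $B[g_0]$.
\end{lemma}

\begin{proof}
Fix one witness in $g$ for each $\ell\in\Enc(g)$. Call a term \emph{exposed} if it occurs at distance at most $d$ below the root or below one of these witnesses. At most $l\nu$ terms are exposed.

Take a path of $g$ that is not a product of at most $N$ plain contexts. Repeatedly cut off its shortest non-plain prefix, and call these pieces \emph{segments}. A segment is a product of two plain contexts, and the remainder is plain. So there are at least $N/2$ segments. Along the path, $\Enc$ decreases and takes at most $l$ values. Hence $g$ has a non-exposed subterm $g_1=C[g_2]$, where $C$ consists of $n_0$ segments and $\Enc(g_1)=\Enc(g_2)$.

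We first make the large letters of $C$ pairwise distinct. Treat them one after another. Inside a high side of the letter, Lemma~\ref{lem:cycles} provides a subterm $s$ with $H$-inflations $C_1^n[s]\ne s$ for arbitrarily large $H$. Choose $H$ above $|g|$ and above the size of the current term, and replace this one occurrence. The letter stays large and becomes bigger than all other letters. Since $g_2$ is retained, Lemma~\ref{lem:repl} applies with equality. We arrive at a $|g|$-inflation $g_1'=C'[g_2]$ of $g_1$ in which every large letter of $C'$ occurs only once in $C'$.

Next we choose positions $p_1<\dots<p_M$ on the path of $C'$. Let $C_{ij}$ be the context between $p_i$ and $p_j$. We ensure that $C_{ij}$ and $C_{jk}$ do not commute for $i<j<k$. Let $|p_1|=d$. Given $p_k$, pass a complete segment and $d$ more letters, and take the next $M^2$ positions as candidates for $p_{k+1}$. Consider $i<j\le k$. If $C_{ij}$ contains a large letter, then it cannot commute with $C_{j,k+1}$, which lacks that letter. Otherwise $C_{ij}$ contains an unchanged segment, so its primitive root is longer than $M^2$. Commutation would force the length of $C_{j,k+1}$ to be a multiple of the length of this root. Thus each of the fewer than $M^2$ pairs $i<j$ excludes at most one candidate. Each step uses at most $M^2+d+2$ segments, so $C'$ is long enough.

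Lemma~\ref{lem:cycles} now gives $g_1'=D_1[s]$ and contexts $C_1,C_2$ that do not commute. Put $B_0=C_1C_2$ and $B_1=C_2C_1$. Let $g_0=C_1^n[s]$ be larger than both $g$ and $g_1'$. For $B\in\{B_0,B_1\}^*$, the term $g_1^B=D_1C_1B[g_0]$ contains $g_2$. So by Lemmas~\ref{lem:cycles} and~\ref{lem:repl}, it is a $|g|$-inflation of $g_1'$ and hence of $g_1$.

Let $D$ result from $g$ by replacing \emph{all} occurrences of $g_1$ by $D_1C_1$. Then $g'$ results from $g$ by replacing them by $g_1^B$. We check $\Enc(g)\subseteq\Enc(g')$. A chosen witness at or inside an occurrence of $g_1$ is accounted for by $\Enc(g_1^B)=\Enc(g_1)$. Any other chosen witness survives: as $g_1$ is not exposed, the replacement happens inside the values of the variables of $\ell$, and it transforms equal values equally. So $g'$ is an inflation of $g$ by Lemma~\ref{lem:repl}. Finally, $g_1$ is not a near subterm of $g$, so each near subterm of $g'$ is unchanged or contains $g_1^B$.
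\end{proof}

\subsection{Fillers}\label{ss:fill}

Replacing a subterm by another one of the same color may create an equality with one of its neighbors. Since there are boundedly many neighbors, finitely many replacements suffice to avoid this. The proof is the branching argument for representative families \cite{Monien}.

\begin{lemma}[Representatives]\label{lem:rep}
One can compute a finite set $G$ of non-thin terms with the following property. For every non-thin $s$ and every set $F$ of at most $d\nu$ ground terms, there is $g\in G$ such that $\col(g)=\col(s)$, $g\preceq s$, and $g|_q\in F$ implies $g|_q=s|_q$ for all near $q$.
\end{lemma}

\begin{proof}
The \emph{type} of a term $x$ consists of its color and the set of equalities between its near positions. For fixed $h(x)$, such an equality holds iff $\#(x)$ encompasses a suitable term with the fresh root symbol $\#$. Let $\tau$ be a type and $\Delta$ a finite set of constraints $x|_q\ne a$ with ground $a$. By Lemma~\ref{lem:thin} and Theorem~\ref{thm:dcc}, we can decide whether some non-thin term of type $\tau$ satisfies $\Delta$. If so, we find one, say $g_{\tau,\Delta}$.

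For each $\tau$, start with $\Delta=\emptyset$ and branch to the sets $\Delta\cup\{x|_q\ne g_{\tau,\Delta}|_q\}$ for all near $q$. Let $G$ collect the terms found up to depth $d\nu^2$.

Given $s$ of type $\tau$ and $F$, follow a branch whose constraints $s$ satisfies. If $g_{\tau,\Delta}$ violates the last condition of the lemma at $q$, add the constraint for $q$. It is new, it holds for $s$, and its right-hand side lies in $F$. This can happen at most $\nu|F|\le d\nu^2$ times.
\end{proof}

Now fix a schematic set $U$ of tuples, using $v$ variables altogether. Let $U'$ be the set of all subterms of their components. We describe the contexts through which a member of $U'$ can pass.

Let $K\subseteq\TT$ be schematic and closed under subterms. Let $K^\Box$ consist of $\Box$ and of all ground contexts obtained as follows: take $u\in U'$, replace all occurrences of one of its subterms by $\Box$, and substitute terms of $K$ for the remaining variables. Only results with exactly one hole are kept. By Lemma~\ref{lem:ops}, $K^\Box$ is effectively schematic.

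\begin{lemma}[Passable contexts]\label{lem:pass}
Let $C$ be a context with sides in $K$, and let $s\in\TT$ not occur in these sides. If $u\in U'$ matches $C[s]$ and $C\notin K^\Box$, then $u$ has a variable strictly above the hole of $C$.
\end{lemma}

\begin{proof}
Otherwise the hole position $p$ is a position of $u$. The subterm $u|_p$ is instantiated to $s$, so it occurs only once in $u$. After it is replaced by $\Box$, all remaining variables have their values in $K$. Hence $C\in K^\Box$.
\end{proof}

For each $g\in G$, take $D,B_0,B_1,g_0$ from Lemma~\ref{lem:free}. Let $K$ be the finite set of subterms of the sides of $B_0$ and $B_1$. The $2^n$ contexts in $\{B_0,B_1\}^n$ are distinct and have height $O(n)$. By Lemma~\ref{lem:ops}(v), some $B_*\in\{B_0,B_1\}^*$ is not in $K^\Box$, and we can find it by search.

\begin{definition}[Fillers, cuts, and fillings]
The \emph{fillers} for $g\in G$ are the terms $D[B_*[m_e]]$ with $e\in\NN$, where $m_e=B_1B_0^e[g_0]$ is the \emph{marker} of the filler. A \emph{cut} of $y\in\TT$ is a non-empty set $Q$ of pairwise parallel positions whose subterms are not thin. A \emph{filling} of $y$ at $Q$ is obtained by replacing these subterms by fillers, in such a way that each marker occurs only inside its own filler.
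\end{definition}

The fillers form a schematic set. In a filling, each of the inserted fillers occurs only once. Moreover, no pattern passes through $B_*$:
\begin{equation}\label{eq:barrier}
\text{if $u\in U'$ and $u\theta$ contains a filler, then its marker occurs in $z\theta$ for some $z\in\VV(u)$.}
\end{equation}
Indeed, an occurrence of $B_*[m_e]$ either lies in the value of a variable, or it is matched by a subterm of $u$, and then Lemma~\ref{lem:pass} applies.

\begin{lemma}[Existence of fillings]\label{lem:fill}
Let $Q$ be a cut of $y$ and let $\bar t$ be a ground tuple. There is a filling $y'$ of $y$ at $Q$ whose markers do not occur in $\bar t$, such that $\Enc(y')\subseteq\Enc(y)$ and $\col(y'|_q)=\col(y|_q)$ for all $q\in Q$.
\end{lemma}

\begin{proof}
For fixed $g$, the markers form an antichain in the subterm order. For if $m_e$ occurred in $m_{e'}$ with $e<e'$, then its size would force $m_e=B_0^{e+1}[g_0]$. This contradicts $B_0\ne B_1$, because $g_0$ is larger than their sides.

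Let $P$ consist, for all $g\in G$, of the hole-free subterms of $D,B_0,B_1$ and the subterms of all $B_0^e[g_0]$. This set is a finite union of chains, so it contains only finitely many markers. When a filler with exponent $e$ is inserted into a term, each new subterm lies in $P$ or contains $B_0^e[g_0]$.

We treat the positions $q\in Q$ one after another. Let $y_0$ be the current term. Let $F$ be the set of near subterms of those $y_0|_o$ where $o<q$ and $|q|-|o|\le d$. Choose $g\in G$ for $y|_q$ and $F$ by Lemma~\ref{lem:rep}. Choose $e$ such that $m_e\notin P$ and $B_0^e[g_0]$ is larger than $\langle\bar t,y_0\rangle$. Let $g'$ be the corresponding filler and $y_1=y_0[g']_q$. The new marker occurs only inside $g'$, and no new occurrence of an earlier marker is created. Also $\col(g')=\col(y|_q)$.

For $\Enc(y_1)\subseteq\Enc(y_0)$, it suffices by \eqref{eq:mono} to show $y_1|_o\preceq y_0|_o$ for $o<q$. Let $a,b$ be parallel positions at distance at most $d$ below $o$ with $y_1|_a=y_1|_b$. If both are parallel to $q$, nothing has changed. If both are below $q$, use $g'\preceq g\preceq y|_q$. Otherwise, say, $b$ is parallel to $q$ and $a$ is comparable with $q$. Then $y_1|_a=y_0|_b$ does not contain the new marker. So $a=qa'$ for some $a'$, and $g'|_{a'}=g|_{a'}$ by Lemma~\ref{lem:free}. This term lies in $F$, so it equals $y|_{qa'}$. Hence $y_0|_a=y_0|_b$.
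\end{proof}

\subsection{Cutting below All Patterns}\label{ss:cut}

It remains to find a cut that no pattern can reach, while the part above it stays schematic. The idea is that a pattern which passes a branching between two fillers must spend a private variable on each of them. This can happen only $v$ times along a path.

Let $\kappa\ge1$ bound the arities in $\Sigma$, and let $X$ be a set of $\kappa^v$ variables.

\begin{lemma}[Deep cuts]\label{lem:cut}
For each $r\le v$ one can compute schematic sets $K_r$ and $W_r$, where $K_0\subseteq K_r\subseteq\TT$ and $K_r$ is closed under subterms, such that every $y\in\TT\setminus K_r$ has a cut $Q$ with the following properties.
\begin{enumerate}
\item $|Q|\le\kappa^r$, and replacing the subterms at $Q$ by arbitrary variables of $X$ yields a term of $W_r$.
\item If $u\in U'$ has at most $r$ variables and matches a filling of $y$ at $Q$, then every $q\in Q$ is at or below a variable position of $u$.
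\end{enumerate}
\end{lemma}

\begin{proof}
For $r=0$, take $K_0$ from Lemma~\ref{lem:thin}, $W_0=X$, and $Q=\{\varepsilon\}$. By \eqref{eq:barrier}, no ground member of $U'$ is a filler.

For the step, write $K=K_r$. Let $K_{r+1}$ be the closure under subterms of
\[
K\cup\{C[f(y_1,\dots,y_k)]\mid C\in K^\Box,\ f\in\Sigma,\ y_i\in K\},
\]
and let
\[
W_{r+1}=W_r\cup\{C[f(w_1,\dots,w_k)]\mid C\in K^\Box,\ f\in\Sigma,\ w_i\in K\cup W_r\}.
\]
Let $y\notin K_{r+1}$. As long as the current subterm has exactly one argument outside $K$, descend into this argument. This gives $y=C[f(y_1,\dots,y_k)]$, where the sides of $C$ lie in $K$, the subterms along the path do not, and the number of $y_i$ outside $K$ is different from one.

Suppose that some prefix of $C$ is not in $K^\Box$. Take the shortest one, and let $Q$ consist of its hole position. This prefix is a member of $K^\Box$ followed by one letter, which gives (i). Lemma~\ref{lem:pass} gives (ii).

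Otherwise $C\in K^\Box$. Since $y\notin K_{r+1}$, the set $I=\{i\mid y_i\notin K\}$ has at least two elements. Let $Q$ combine the cuts that the induction hypothesis provides for the $y_i$ with $i\in I$. Then (i) holds.

For (ii), let $u$ have at most $r+1$ variables, and let $u\theta=C[f(y_1',\dots,y_k')]$ be a filling. If $u$ has a variable at or above the hole of $C$, we are done. Otherwise it has a subterm $f(u_1,\dots,u_k)$ there. By \eqref{eq:barrier}, each $u_j$ with $j\in I$ has a variable whose value contains a marker of $y_j'$. This variable occurs in no $u_i$ with $i\ne j$. As $|I|\ge2$, every $u_i$ with $i\in I$ has at most $r$ variables, and the induction hypothesis applies.
\end{proof}

A filling may destroy a witness above the cut. In the following proof, we preserve such witnesses with the help of an envelope.

\begin{theorem}[Existence of test sets]\label{thm:test}
For every schematic set $U$ of $(k+1)$-tuples one can compute a schematic set $Y\subseteq\TT$ with the following property. For all $\bar t\in\TT^k$ and $y\in\TT$, there is $y'\in Y$ with $\col(y')=\col(y)$ such that
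\begin{equation}\label{eq:transfer}
\text{every $u\in U$ that matches $\langle\bar t,y'\rangle$ also matches $\langle\bar t,y\rangle$.}
\end{equation}
\end{theorem}

\begin{proof}
We prove the following for all $E\subseteq\LL$, by induction on $|E|$. For all $k$ and $U$, one can compute a schematic set such that, whenever $E\subseteq\Enc(y)$, it contains a ground term $y'$ with \eqref{eq:transfer}, $h(y')=h(y)$, and $E\subseteq\Enc(y')\subseteq\Enc(y)$. The union of these sets over all $E$ then proves the theorem.

If $y\in K_v$, take $y'=y$. Otherwise, let $Q$ be the cut from Lemma~\ref{lem:cut} for $r=v$. Let $w_0\in W_v$ result from $y$ by putting distinct variables at $Q$.

Suppose first that every $\ell\in E$ has a witness in $y$ that is not strictly above a position of $Q$. This includes the case $E=\emptyset$. Let $y'$ be the filling from Lemma~\ref{lem:fill}. Then $h(y')=h(y)$ and $E\subseteq\Enc(y')\subseteq\Enc(y)$. Moreover, $y'$ belongs to the schematic set obtained by substituting fillers into $W_v$.

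To show \eqref{eq:transfer}, let $u\eta=\langle\bar t,y'\rangle$. By Lemma~\ref{lem:cut}(ii), each $q\in Q$ is at or below a variable of the last component of $u$. The value of such a variable contains a filler that occurs only once in $\langle\bar t,y'\rangle$. So the variable occurs only once in $u$. Restoring the original subterms within the values of these variables shows that $u$ matches $\langle\bar t,y\rangle$.

Suppose now that all witnesses for some $\ell_0\in E$ are strictly above positions of $Q$. Apply Theorem~\ref{thm:env} to $W_v$, regarded as a set of $1$-tuples. We obtain a schematic set $W$ and an envelope $w\in W$ with $y=w\theta$. Since $w_0$ matches $w$, all witnesses for $\ell_0$ are non-variable positions of $w$. Hence, for every $z\in\VV(w)$, the set $E_z=E\cap\Enc(z\theta)$ is a proper subset of $E$.

Let $\bar z$ list the variables used in $W$, and extend $\theta$ to them arbitrarily. Consider the following conditions on $\bar t$ and $\theta$:
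\[
\text{``$u$ matches $\langle\bar t,w\theta\rangle$''}\qquad\text{and}\qquad\text{``$\ell$ matches $w'\theta$'',}
\]
where $u\in U$, $\ell\in\LL$, and $w'$ is a subterm of $w$. By \eqref{eq:prim}, each of them is unsatisfiable or says that a certain tuple matches $\langle\bar t,\bar z\theta\rangle$. These tuples, taken for all $w\in W$, form a computable schematic set $U_1$.

Replace the values of the variables $z\in\VV(w)$ one after another, using the induction hypothesis for $E_z$ and $U_1$, with the component of $z$ in the role of $y$. Let $\theta'$ be the result and $y'=w\theta'$. Then $y'$ lies in a computable schematic set that is independent of $\bar t$ and $y$, and $h(y')=h(y)$. Each of the above conditions that holds for $\theta'$ also holds for $\theta$. This gives \eqref{eq:transfer} and, together with $\Enc(z\theta')\subseteq\Enc(z\theta)$, also $\Enc(y')\subseteq\Enc(y)$. Finally, by Theorem~\ref{thm:env}(ii), each $\ell\in E$ lies in $\Enc(w)$ or in some $E_z$. Hence $E\subseteq\Enc(y')$.
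\end{proof}

\section{Deciding Iteration Logic}\label{s:decide}

We now turn term quantifiers into number quantifiers. The first new quantifiers guess an envelope, and the remaining ones guess members of test sets.

\begin{definition}[Normal formulas]
Let $u$ be a scheme of tuples, and let $\alpha$ assign colors to its variables. The \emph{pattern atom} $\bar x\in[u(\bar n)]_\alpha$ states that $\bar x=u(\bar n)\theta$ for some $\theta$ with $\col(z\theta)=\alpha(z)$ for all $z\in\VV(u(\bar n))$. A formula is \emph{normal} if it is built from Presburger atoms and pattern atoms by Boolean connectives and number quantifiers.
\end{definition}

Colors can be left unconstrained by taking a disjunction over $\alpha$. So primitive formulas are equivalent to normal ones by \eqref{eq:prim}. By adding fresh variables as components, we may also assume that every pattern atom speaks about the whole tuple of free term variables.

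\begin{lemma}[Elimination of a term quantifier]\label{lem:qe}
If $\Phi(\bar n,\bar x,y)$ is normal, then $\exists y.\,\Phi$ is effectively equivalent to a normal formula.
\end{lemma}

\begin{proof}
Let $\langle\bar x,y\rangle\in[u_j(\bar m)]_{\alpha_j}$ be the pattern atoms of $\Phi$. Apply Theorem~\ref{thm:env} to the set of all values of all $u_j$. Let $w(\bar p)$ be a scheme for the resulting set of envelopes, with fresh variables $\bar z$. Write $w^-(\bar p)$ for $w(\bar p)$ without its last component.

Let $\beta$ assign colors to $\bar z$. The \emph{formal color} of a term $w'$ over $\bar z$ has two parts. The first is the value of $w'$ in the finite algebra under $\beta$. The second is the union of $\Enc(w')$ and the second parts of $\beta(z)$ for $z\in\VV(w')$. By Lemma~\ref{lem:ops}, the formal color of a scheme is a semilinear function of its parameters. Let $\Gamma_\beta(\bar p,\bar z)$ express the following about a ground assignment $\theta$ to $\bar z$:
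\begin{itemize}
\item[(a)] $\col(z\theta)=\beta(z)$ for all $z$ in $\bar z$;
\item[(b)] for all $j,\bar m$: if $u_j(\bar m)$ does not match $w(\bar p)$, then it does not match $w(\bar p)\theta$;
\item[(c)] for all subterms $w'$ of components of $w(\bar p)$: if $\ell\in\LL$ is not in the formal color of $w'$, then $\ell$ does not match $w'\theta$.
\end{itemize}
By Theorem~\ref{thm:env}, every ground tuple is $w(\bar p)\theta$ for some $\bar p,\beta,\theta$ that satisfy $\Gamma_\beta$.

Conversely, assume $\Gamma_\beta$. By (a) and (c), the color of each $w'\theta$ is the formal color of $w'$. By (b), the $j$-th atom then holds for $w(\bar p)\theta$ iff $w(\bar p)=u_j(\bar m)\rho$ for some $\rho$ such that $z\rho$ has the formal color $\alpha_j(z)$ for all $z\in\VV(u_j(\bar m))$. This condition is semilinear in $\bar p,\bar m$. Replacing the atoms of $\Phi$ by these conditions yields a Presburger formula $\Phi_\beta$, and
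\[
\exists y.\,\Phi\quad\Longleftrightarrow\quad
\bigvee_\beta\exists\bar p.\,\Bigl(\Phi_\beta(\bar n,\bar p)\wedge
\exists\bar z.\,\bigl(\bar x=w^-(\bar p)\wedge\Gamma_\beta(\bar p,\bar z)\bigr)\Bigr).
\]

It remains to treat $\exists\bar z$. By a semilinear case distinction on $\bar p$, split $\bar z$ into the variables $\bar z_1$ that occur in $w^-(\bar p)$ and the other variables $\bar z_2$.

By \eqref{eq:prim}, conditions (b) and (c) say that certain tuples do not match $\bar z\theta$. Which tuples these are depends on $\bar p$, but they all belong to one schematic set. Apply Theorem~\ref{thm:test} to this set, once for each variable of $\bar z_2$. The values of these variables can be moved into their test sets one after another without affecting $\bar x=w^-(\bar p)$ or violating $\Gamma_\beta$. So we may substitute ground schemes for $\bar z_2$ and quantify over their parameters instead. Condition (a) for $\bar z_2$ then becomes semilinear.

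We are left with a formula
\[
\exists\bar z_1.\,\bigl(\bar x=w^-(\bar p)\wedge\col(\bar z_1)=\beta(\bar z_1)\wedge\Psi\bigr),
\]
where $\Psi$ is built from Presburger atoms and primitive formulas by Boolean connectives and number quantifiers. The equation $\bar x=w^-(\bar p)$ has at most one solution $\bar z_1$. Hence the formula is equivalent to $\bar x\in[w^-(\bar p)]_\beta\wedge\Psi'$, where $\Psi'$ results from $\Psi$ by replacing each primitive formula $\chi$ by $\exists\bar z_1.\,(\bar x=w^-(\bar p)\wedge\chi)$. The latter is primitive again, so the result is equivalent to a normal formula.
\end{proof}

\begin{theorem}[Iteration logic is decidable]\label{thm:main}
Every formula of iteration logic is effectively equivalent to a normal formula. If it has no free term variables, then it is effectively equivalent to a formula of Presburger arithmetic. In particular, truth of sentences is decidable, with the finite signature, the schemes, the regular languages, and the encompassed terms all being part of the input.
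\end{theorem}

\begin{proof}
Equations are primitive. The other atoms about $s(\bar n)$ have the form $\exists y.\,(y=s(\bar n)\wedge\chi(y))$, where $\chi$ only depends on $\col(y)$ and thus is a disjunction of pattern atoms. Now apply Lemma~\ref{lem:qe} from the innermost quantifier outwards. Without free term variables, the remaining pattern atoms concern the empty tuple and are true.
\end{proof}

The restrictions in Definitions~\ref{def:scheme} and~\ref{def:logic} matter, since three natural extensions fail.

\begin{theorem}[Undecidable extensions]\label{thm:undec}
Let $\Sigma$ contain $\Fz$, $\Fs$, and a binary symbol ``$:$''. Iteration logic becomes undecidable if any one of the following is added:
\begin{enumerate}
\item nested iteration $t(\mu^m)^n$;
\item the size function;
\item the relation ``$n$ root steps with the rule $z:x\to x$ lead from $s$ to $t$''.
\end{enumerate}
\end{theorem}

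\begin{proof}
It suffices to define multiplication or squaring. For (i), take $\mu=\{x/\Fs(x)\}$. Then $x(\mu^m)^n=x\mu^k$ iff $k=mn$. For (ii), take $\mu=\{x/(y:x),\,y/\Fs(y)\}$. Then $x\mu^n\{x/\Fz,y/\Fz\}$ has size $1+n(n+3)/2$.

For (iii), let a term encode the set of those $n$ for which $n$ steps lead to a term of the form $\Fz:t$. This allows quantification over all finite subsets of $\NN$. For $m>0$, a number $n$ is a multiple of $m$ iff some finite subset of $\NN$ contains $n$ and, with each $k>0$, also $k-m$. Finally, $m^2+m$ is the least positive common multiple of $m$ and $m+1$.
\end{proof}

\section{Non-Termination under Strategies}\label{s:strat}

We return to rewriting. Let $\RR$ be an arbitrary finite TRS. Let $\SSS$ be a strategy given by a finite set of forbidden patterns, possibly intersected with the leftmost strategy. A \emph{step scheme} consists of schemes $C(\bar n)$, $s(\bar n)$, $s'(\bar n)$, where each $C(\bar n)$ is a context whose hole is treated as a special variable. For a ground substitution $\theta$ of the other variables, it proposes the step
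\begin{equation}\label{eq:step}
C(\bar n)[s(\bar n)]\theta\ \to\ C(\bar n)[s'(\bar n)]\theta
\end{equation}
at the position of the hole.

\begin{theorem}[Strategies are definable]\label{thm:strat}
For every step scheme one can compute a formula of iteration logic that holds for $\bar n$ and $\theta$ iff \eqref{eq:step} is an $\RR$-step that respects $\SSS$.
\end{theorem}

\begin{proof}
Being an $\RR$-step is a disjunction of primitive formulas, one for each rule. Let $p$ be the position of the hole. By Lemma~\ref{lem:ops}(ii), number quantifiers can range over the subterms $D$ of $C(\bar n)$. Those that contain the hole correspond to the positions $o'\le p$.

Let $(\ell,o,\lambda)$ be a forbidden pattern. Whether the hole of $D$ is at, strictly above, or strictly below $o$ is a regular property of $D$, and hence semilinear. The pattern is violated at some $o'\le p$ iff some $D$ has the property that belongs to $\lambda$ and $\ell$ matches $D[s(\bar n)]\theta$. Any other violation has $\lambda=\mathsf a$ and $o'>p$. For $\lambda=\mathsf a$, such a violation exists iff an argument of $s(\bar n)\theta$ encompasses $\ell$.

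The step is not leftmost iff $C(\bar n)$ has a subterm $f(D_1,\dots,D_k)$ with the hole in $D_j$ such that $D_i\theta$ encompasses a left-hand side for some $i<j$. All these conditions are formulas of iteration logic.
\end{proof}

The procedures of \cite{RTA08,RTA09,TSGS} examine a loop with its variables left uninstantiated. For a program one wants to know whether it loops on an admissible input, and the answers may differ. For instance, given a rule $\mathsf{eq}(x,x)\to\mathsf{true}$, the rule $\mathsf f(\mathsf{eq}(x,y))\to\mathsf f(\mathsf{eq}(\Fs(x),y))$ is an innermost loop. But its derivation is not innermost for any input where $x$ is $\Fz$ and $y$ is a numeral.

Each step of a loop gives rise to a step scheme with the number $n$ of iterations as its parameter. Quantifying over the input and over $n$, we obtain the following from Theorems~\ref{thm:main} and~\ref{thm:strat}.

\begin{corollary}[Loops on definable inputs are decidable]
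Let $t_1\to\dots\to t_{m+1}=t_1(C,\mu)$ be a loop, and let $\varphi$ be a formula of iteration logic about its variables. It is decidable whether some ground substitution $\theta$ satisfying $\varphi$ makes all the induced steps
\[
t_i(C,\mu)^n\theta\to t_{i+1}(C,\mu)^n\theta\qquad(1\le i\le m,\ n\in\NN)
\]
respect $\SSS$. It is also decidable whether every such $\theta$ does.
\end{corollary}

Here $\varphi$ may, for example, require well-sorted constructor terms, normal forms, or inputs of the form $t\sigma^k$.

Without a loop, non-termination can be proved by a recurrent set \cite{Gupta,EZ}. Given finitely many step schemes, call a non-empty set $A\subseteq\TT$ \emph{$\SSS$-recurrent} if every $t\in A$ has an $\RR$-step into $A$ that respects $\SSS$ and is an instance of one of the schemes. Then every term of $A$ starts an infinite $\SSS$-derivation. For a definable set, recurrence is a sentence of iteration logic.

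\begin{corollary}[Recurrence under strategies is decidable]\label{cor:rec}
Given $\RR$, $\SSS$, finitely many step schemes, and a formula $\varphi(x)$ of iteration logic, it is decidable whether the set defined by $\varphi$ is $\SSS$-recurrent.
\end{corollary}

So the pattern terms of \cite{EEG} and the regular languages of \cite{EZ} can be combined with each other, and with normal form conditions, in one checkable certificate.

\begin{example}
For the TRS of Example~\ref{ex:intro}, let $A$ consist of the terms $f(\Fs^i(\Fz),\Fs^j(\Fz),x\mu^j,y\mu^j)\theta$, where $f\in\{\Fup,\Fdown\}$ and $x\theta,y\theta$ are distinct normal forms. This set is definable and non-empty. As step schemes, take the first four rules at the root. Each term of $A$ has such a step into $A$. For $j>0$, the term $y\mu^j$ is a proper subterm of $x\mu^j$. Hence $x\mu^j\theta\ne y\mu^j\theta$ for all $j$, and by induction all these terms are normal forms. So $A$ is recurrent for the innermost strategy. If the condition $x\theta\ne y\theta$ is dropped, then the procedure of Corollary~\ref{cor:rec} rejects the certificate, because $x\mu\theta$ can be a redex.
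\end{example}

Questions about pattern terms themselves are covered, too. Inclusion and equality of their sets of ground instances, and reducibility of all these instances, are sentences of iteration logic. Moreover, Lemma~\ref{lem:ops}(iv) unifies arbitrary pattern terms, with a scheme as the result.

\section{Conclusion}\label{s:concl}

We have shown that the matching problems behind loops under strategies belong to a decidable first-order theory. It admits alternating quantifiers over ground terms and exponents, compositions of non-nested iterations, Presburger arithmetic, regular constraints, and reducibility for arbitrary finite TRSs.

In Section~\ref{s:schemes} we reduced the basic operations on schemes to Presburger arithmetic. The envelopes of Section~\ref{s:env} describe by boundedly many numbers which patterns match a term. The test sets of Section~\ref{s:test} do the same for the search for a term that avoids patterns. Together they eliminate term quantifiers in Section~\ref{s:decide}. In Section~\ref{s:strat} this gave decision procedures for loops on definable inputs and for definable recurrent sets, under leftmost and forbidden-pattern strategies.

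The procedure is not meant to be run as it stands, and it remains to find efficient fragments and methods that search for recurrent sets. Also, a derivation that accumulates a new iterated context or substitution in each of infinitely many rounds need not be described by a scheme, so Corollary~\ref{cor:rec} applies to it only through a definable invariant. Theorem~\ref{thm:undec} rules out a decidable first-order theory of nested iteration. Whether respecting a strategy is decidable for restricted derivations of this kind is left open.

\begin{thebibliography}{99}\small
\bibitem{BN} F.~Baader and T.~Nipkow. \emph{Term Rewriting and All That}. Cambridge University Press, 1998.
\bibitem{Comon} H.~Comon. On unification of terms with integer exponents. \emph{Mathematical Systems Theory} 28, 1995.
\bibitem{TATA} H.~Comon, M.~Dauchet, R.~Gilleron, F.~Jacquemard, D.~Lugiez, S.~Tison, and M.~Tommasi. \emph{Tree Automata Techniques and Applications}, Chapter~4. Online book.
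\bibitem{CD} H.~Comon and C.~Delor. Equational formulae with membership constraints. \emph{Information and Computation} 112, 1994.
\bibitem{CL} H.~Comon and P.~Lescanne. Equational problems and disunification. \emph{Journal of Symbolic Computation} 7, 1989.
\bibitem{DCC} M.~Dauchet, A.-C.~Caron, and J.-L.~Coquid\'e. Automata for reduction properties solving. \emph{Journal of Symbolic Computation} 20, 1995.
\bibitem{EEG} F.~Emmes, T.~Enger, and J.~Giesl. Proving non-looping non-termination automatically. In \emph{Proc.\ IJCAR}, 2012.
\bibitem{EZ} J.~Endrullis and H.~Zantema. Proving looping and non-looping non-termination by finite automata. arXiv:1505.00478, 2015.
\bibitem{EM} J.~Engelfriet and S.~Maneth. The equivalence problem for deterministic MSO tree transducers is decidable. \emph{Information Processing Letters} 100, 2006.
\bibitem{GS} B.~Gramlich and F.~Schernhammer. Extending context-sensitivity in term rewriting. In \emph{Proc.\ WRS}, 2009.
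\bibitem{Gupta} A.~Gupta, T.~A.~Henzinger, R.~Majumdar, A.~Rybalchenko, and R.-G.~Xu. Proving non-termination. In \emph{Proc.\ POPL}, 2008.
\bibitem{Maher} M.~J.~Maher. Complete axiomatizations of the algebras of finite, rational and infinite trees. In \emph{Proc.\ LICS}, 1988.
\bibitem{Malcev} A.~I.~Mal'cev. Axiomatizable classes of locally free algebras of various types. In \emph{The Metamathematics of Algebraic Systems}. North-Holland, 1971.
\bibitem{Monien} B.~Monien. How to find long paths efficiently. \emph{Annals of Discrete Mathematics} 25, 1985.
\bibitem{Parikh} R.~J.~Parikh. On context-free languages. \emph{Journal of the ACM} 13, 1966.
\bibitem{Payet} \'E.~Payet. Non-termination of logic programs using patterns. arXiv:2507.09390, 2025.
\bibitem{Peltier} N.~Peltier. The first order theory of primal grammars is decidable. \emph{Theoretical Computer Science} 323, 2004.
\bibitem{HG} M.~Hermann and R.~Galbav\'y. Unification of infinite sets of terms schematized by primal grammars. \emph{Theoretical Computer Science} 176, pp.~111--158, 1997.
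\bibitem{PW} M.~Pilipczuk and M.~Wahlstr\"om. Directed multicut is W[1]-hard, even for four terminal pairs. arXiv:1507.02178; extended abstract in \emph{Proc.\ SODA}, 2016.
\bibitem{Plaisted} D.~A.~Plaisted. Semantic confluence tests and completion methods. \emph{Information and Control} 65, 1985.
\bibitem{RTA08} R.~Thiemann, J.~Giesl, and P.~Schneider-Kamp. Deciding innermost loops. In \emph{Proc.\ RTA}, 2008.
\bibitem{RTA09} R.~Thiemann and C.~Sternagel. Loops under strategies. In \emph{Proc.\ RTA}, 2009.
\bibitem{TSGS} R.~Thiemann, C.~Sternagel, J.~Giesl, and P.~Schneider-Kamp. Loops under strategies \dots\ continued. In \emph{Proc.\ IWS}, 2010. arXiv:1012.5563.
\end{thebibliography}

\end{document}
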